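\documentclass[10pt,onecolumn]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}

\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\amax}{\alpha_{\max}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Competitive Propagation: A Short Proof of the Asymptotic Behavior of the Social-self Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mei and Bullo on the asymptotic behavior of their social-self model of competing products on a social network. The original proof works through four structures of the product-conversion graph, using contraction and perturbation arguments. We replace this analysis with one induction, which compares the model with an ordinary consensus iteration. The proof assumes that the social network has a globally reachable node, that all imitation probabilities lie strictly between $0$ and $1$, and that the absorbing components of the product-conversion graph are aperiodic. These assumptions are weaker than the original ones. We obtain exponential convergence to an explicit limit in all four cases, and we recover the original rate bound when the product-conversion graph is strongly connected.
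\end{abstract}

\noindent\textbf{Keywords:} competitive propagation, product-conversion graph, consensus, stochastic matrices, stability analysis

\section{Introduction}

\emph{a) Motivation and problem description:}
Mei and Bullo~\cite{MB} describe product adoption by two mechanisms. An individual either copies a neighbor (social conversion) or switches products according to a Markov matrix $\Delta$ (self conversion). Their main result, Theorem~7 of~\cite{MB}, determines the limiting adoption probabilities in this social-self model. Each mechanism alone is described by the powers of a stochastic matrix. The difficulty is that individuals mix the two in different proportions, so the two parts of the update do not commute in general. This paper shows that the coupling can be handled in a few lines.

\emph{b) Literature review:}
The only proof of the theorem that we know of is the one in~\cite{MB}; our numbering and comments refer to the arXiv version. It first establishes a contraction estimate for irreducible $\Delta$. It then treats three reducible cases by extending this estimate to nearby states, by controlling vanishing perturbations, and by passing to pairwise-difference coordinates.

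Several related models have been analyzed. Closed linear equations for the marginals of interacting Markov chains are the basis of Asavathiratham's influence model~\cite{Asa}. For networks of identical irreducible chains, equilibria that do not depend on the topology appear in Smilkov and Kocarev~\cite{SK} and, in continuous time, in Bolzern et al.~\cite[Theorem~3]{BCD}. Parsegov et al.~\cite{PPTF} and Ye et al.~\cite{Ye} study opinions on coupled topics through Kronecker products. In particular, \cite[Theorem~2]{Ye} uses Jordan forms to obtain a limit of the same shape as~\eqref{eq:limit} below, for a different system.

Two ideas that we use are classical. Our induction is an algebraic form of tracing an individual's state back along its ancestral line, as in the duality for voter models~\cite{HL}; see~\cite{CC} for a version with mutation. Our estimates for a single stochastic matrix rest on Doeblin's device of subtracting the column minima; see~\cite{Sen}.

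\emph{c) Contribution:}
Firstly, we prove all the conclusions of~\cite[Theorem~7]{MB} from one comparison estimate, Lemma~\ref{lem:comparison}. The idea is to bound $P(t)\Delta^k$ for all $k$ simultaneously, where $P(t)$ is the matrix of adoption probabilities. This stronger bound passes directly from $t$ to $t+1$, whatever the structure of the two graphs. No perturbation argument, change of coordinates, adapted norm or spectral decomposition is needed. What remains is the textbook convergence of the powers of a stochastic matrix, for which we also include a short proof.

Secondly, the same argument gives somewhat more than the original theorem. It expresses all four limits by one formula, which evaluates the weights $\gamma_l$ left undetermined in~\cite{MB}. It also shows that, of the three original hypotheses on $\Delta$, aperiodicity of the absorbing components is enough for exponential convergence. The self-social model and the games of~\cite{MB} are not treated here.

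\emph{d) Organization:}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} states, proves and discusses the theorem. Section~\ref{sec:conclusion} concludes.

\section{Model Description and Notations}\label{sec:model}

\emph{a) Social network:}
The individuals form the set $V=\{1,\dots,n\}$, and the network is given by a row-stochastic matrix $\tilde A=(\tilde a_{ij})_{n\times n}$. In~\cite{MB} this is the row-normalized adjacency matrix of a connected undirected graph. Individual $i$ has an open-mindedness $\alpha_i\in(0,1)$, and $\bm\alpha=(\alpha_1,\dots,\alpha_n)^\top$.

\emph{b) Competing products:}
The products are $H_1,\dots,H_R$. The \emph{product-conversion graph} is the digraph of a row-stochastic matrix $\Delta=(\delta_{rs})_{R\times R}$.

\emph{c) Adoption behavior:}
All individuals update simultaneously. With probability $\alpha_i\tilde a_{ij}$, individual $i$ takes the product currently held by $j$. With the remaining probability $1-\alpha_i$, it moves from its current product $H_r$ to a product $H_s$ drawn with probability $\delta_{rs}$. We write $p_{ir}(t)$ for the probability that $i$ holds $H_r$ at time $t$, and $P(t)=(p_{ir}(t))_{n\times R}$.

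\emph{d) Notations:}
Table~\ref{tab:notations} collects the notations. A possibly rectangular matrix is row-stochastic if it is nonnegative with unit row sums. Such a matrix has norm $1$, and the norm is submultiplicative. ``Exponentially fast'' means with error at most $Cz^t$ for some $C\ge0$ and $z\in[0,1)$. We set $0^0=1$ and abbreviate ``strongly connected component'' to SCC. An SCC is \emph{absorbing} if no edge leaves it, and nodes outside the absorbing SCCs are \emph{transient}.

We use two standard facts about a square row-stochastic matrix $T$, see~\cite{Sen}. If $G(T)$ has exactly one absorbing SCC, then there is a unique probability vector $\bm w(T)$ with $\bm w(T)^\top T=\bm w(T)^\top$. If $G(T)$ is strongly connected and aperiodic, then all sufficiently high powers of $T$ are entry-wise positive.

\begin{table}[htbp]
\caption{Notations}\label{tab:notations}
\centering
\begin{tabular}{rl}
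\toprule
$\one$ & all-ones column vector of the appropriate size\\
$\norm{X}$ & $\max_i\sum_j|x_{ij}|$, the largest $\ell^1$-norm of a row of $X$\\
$G(T)$ & digraph with an edge from $r$ to $s$ whenever $T_{rs}>0$\\
$\zeta(T)$ & $1-\sum_r\min_s T_{sr}$, which lies in $[0,1]$ for row-stochastic $T$\\
$\amax$ & $\max_i\alpha_i$\\
$X^{J}$ & submatrix of the columns of $X$ indexed by the set $J$\\
\bottomrule
\end{tabular}
\end{table}

\section{Analysis of the Model with Social-self Conversion}\label{sec:main}

\subsection{Derivation of the social-self NCPM}
Define
\[
W=\diag(\bm\alpha)\tilde A,\qquad D=I-\diag(\bm\alpha),\qquad M=W+D,
\]
so that $M$ is row-stochastic. The social-self \emph{network competitive propagation model} (NCPM) of~\cite{MB} is
\begin{equation}\label{eq:ncpm}
P(t+1)=f\big(P(t)\big),\qquad f(X)=WX+DX\Delta .
\end{equation}
It is derived there through an independence approximation, but it is exact, for the same reason as in~\cite{Asa}. Let $X(t)$ be the $0$--$1$ matrix recording who holds which product. The update rule says that $\mathbb E[X(t+1)\mid X(t)]=f(X(t))$, and taking expectations gives~\eqref{eq:ncpm} because $f$ is linear.

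\subsection{Asymptotic behavior of the social-self NCPM}

\subsubsection{Structure of the product-conversion graph}
Let $\Theta_1,\dots,\Theta_m$ be the absorbing SCCs of $G(\Delta)$ and let $\Lambda$ be its set of transient nodes. With the products listed in this order,
\begin{equation}\label{eq:blocks}
\Delta=\begin{bmatrix}
\Delta_1&&&\\
&\ddots&&\\
&&\Delta_m&\\
B_1&\cdots&B_m&\Delta_0
\end{bmatrix},
\end{equation}
where blank blocks are zero. We index the entries of $\bm w(\Delta_l)$ by $\Theta_l$. Terms that refer to an empty transient set are understood to be zero.

\begin{definition}[The four cases of~\cite{MB}]
The product-conversion graph is in Case~1 if $m=1$ and $\Lambda=\emptyset$; in Case~2 if $m=1$ and $\Lambda\ne\emptyset$; in Case~3 if $m>1$ and $\Lambda=\emptyset$; and in Case~4 if $m>1$ and $\Lambda\ne\emptyset$.
\end{definition}

\subsubsection{Stability analysis}

\begin{theorem}[Asymptotic behavior]\label{thm:main}
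Suppose that $G(\tilde A)$ has a globally reachable node, that $0<\alpha_i<1$ for all $i\in V$, and that every absorbing SCC of $G(\Delta)$ is aperiodic. Then $\Delta^\infty=\lim_{k\to\infty}\Delta^k$ exists and, for every row-stochastic $P(0)$, the solution of~\eqref{eq:ncpm} satisfies
\begin{equation}\label{eq:limit}
P(t)\longrightarrow\one\,\bm w(M)^\top P(0)\,\Delta^\infty\qquad\text{exponentially fast.}
\end{equation}
Entry-wise, for every $i\in V$,
\begin{equation}\label{eq:entries}
\lim_{t\to\infty}p_{ir}(t)=
\begin{cases}
0,&r\in\Lambda,\\
\gamma_l\,w_r(\Delta_l),&r\in\Theta_l,
\end{cases}
\end{equation}
where the weights $\gamma_l$ are nonnegative, sum to $1$, and are given by
\begin{equation}\label{eq:gamma}
\gamma_l=\bm w(M)^\top\Big(P^{\Theta_l}(0)\one+P^{\Lambda}(0)(I-\Delta_0)^{-1}B_l\one\Big).
\end{equation}
Moreover:
\begin{enumerate}
\item in Case 1, the limit $P^*=\one\bm w(\Delta)^\top$ is the only row-stochastic fixed point of $f$, and
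\begin{equation}\label{eq:rate}
\norm{P(t)-P^*}\le\epsilon(\Delta)^t\,\norm{P(0)-P^*},\qquad
\epsilon(\Delta)=\amax+(1-\amax)\zeta(\Delta),
\end{equation}
with $\epsilon(\Delta)<1$ whenever $\Delta$ has an entry-wise positive column;
\item in Case 2, $\gamma_1=1$;
\item in Case 3, $\gamma_l=\bm w(M)^\top P^{\Theta_l}(0)\one$;
\item in Case 4, for given $\bm\alpha$ and $\Delta_0$, the weight $\gamma_l$ is determined by $\tilde A$, $B_l$, $P^{\Theta_l}(0)$ and $P^\Lambda(0)$.
\end{enumerate}
\end{theorem}

This contains~\cite[Theorem~7]{MB}, which assumes in addition that $G(\tilde A)$ is strongly connected, that each of $\Delta_1,\dots,\Delta_m$ has a positive column, and that all row sums of $\Delta_0$ are less than $1$.

The proof uses two lemmas. The first contains the whole analysis of the coupled system, and it assumes nothing about either graph.

\begin{lemma}[Comparison with consensus]\label{lem:comparison}
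Let $P(t)$ solve~\eqref{eq:ncpm}. Suppose that $L\in\mathbb R^{n\times R}$, $C\ge0$ and $z\in[0,1]$ satisfy $\norm{P(0)\Delta^k-L}\le Cz^k$ for all $k\ge0$. Then, with $\epsilon=\amax+(1-\amax)z$,
\[
\norm{P(t)-M^tL}\le C\epsilon^t\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
Let $E_{t,k}=P(t)\Delta^k-M^tL$. By~\eqref{eq:ncpm} and $M=W+D$,
\begin{equation}\label{eq:key}
E_{t+1,k}=WE_{t,k}+DE_{t,k+1}.
\end{equation}
We show by induction on $t$ that $\norm{E_{t,k}}\le C\epsilon^tz^k$ for all $k\ge0$. For $t=0$ this is the hypothesis. If it holds for $t$, then by~\eqref{eq:key} the $i$-th row of $E_{t+1,k}$ has $\ell^1$-norm at most
\[
\alpha_i\,C\epsilon^tz^k+(1-\alpha_i)\,C\epsilon^tz^{k+1}\le C\epsilon^{t+1}z^k ,
\]
because $\alpha+(1-\alpha)z$ is nondecreasing in $\alpha$. Now take $k=0$.
\end{proof}

The second lemma is classical, and we prove it only for completeness.

\begin{lemma}[Powers of a row-stochastic matrix]\label{lem:powers}
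Let $T$ be a square row-stochastic matrix.
\begin{enumerate}
\item If $Y\one=0$, then $\norm{YT^k}\le\zeta(T)^k\norm{Y}$ for all $k\ge0$.
\item If every absorbing SCC of $G(T)$ is aperiodic, then the powers of $T$ converge exponentially fast to a row-stochastic matrix $T^\infty$ whose transient columns are zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mu_r=\min_sT_{sr}$. The matrix $T-\one\bm\mu^\top$ is nonnegative with row sums $\zeta(T)$, so $\norm{YT}=\norm{Y(T-\one\bm\mu^\top)}\le\zeta(T)\norm Y$. Since $YT\one=0$, this bound can be iterated.

(ii) Write $T$ as in~\eqref{eq:blocks}, with absorbing blocks $T_l$ and transient block $T_0$. Choose $q\ge1$ so large that each absorbing block $T_l^q$ is positive and every node has a walk of length $q$ ending in an absorbing SCC. Then some $\theta\in(0,1)$ bounds all the $\zeta(T_l^q)$ as well as $\norm{T_0^q}$. For $j,k\ge0$, let $Z=(T^j-I)T^{qk}$. By (i), applied to $T_l^q$ and $Y=T_l^j-I$, the non-transient rows of $Z$ have $\ell^1$-norm at most $2\theta^k$. The transient rows have $\ell^1$-norm at most $2$, and each row of $T^{qk}$ gives them total weight at most $\norm{T_0^{qk}}\le\theta^k$. Hence
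\[
\norm{T^{2qk+j}-T^{2qk}}=\norm{T^{qk}Z}\le4\theta^k .
\]
Thus $(T^t)$ is a Cauchy sequence, and its row-stochastic limit satisfies $\norm{T^t-T^\infty}\le8\theta^{\lfloor t/(2q)\rfloor}$. The transient columns of $T^\infty$ vanish because $T_0^{qk}\to0$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:main}}}]
(1) \emph{Convergence.} The graph $G(M)$ is $G(\tilde A)$ with a self-loop at every node, so it has exactly one absorbing SCC, which is aperiodic. By Lemma~\ref{lem:powers}(ii), $M^t\to M^\infty$ and $\Delta^k\to\Delta^\infty$ exponentially fast. Each row of $M^\infty$ is a probability vector fixed by $M$, so $M^\infty=\one\bm w(M)^\top$. Lemma~\ref{lem:comparison} applies with $L=P(0)\Delta^\infty$ and some $z<1$, hence with $\epsilon<1$. Therefore
\[
\norm{P(t)-M^\infty L}\le C\epsilon^t+\norm{M^t-M^\infty},
\]
which proves~\eqref{eq:limit}.

(2) \emph{Entries of the limit.} The probability vector $\bm\pi^\top=\bm w(M)^\top P(0)\Delta^\infty$ vanishes on $\Lambda$ and is fixed by $\Delta$. Its restriction to $\Theta_l$ is therefore fixed by $\Delta_l$ and equals $\gamma_l\bm w(\Delta_l)^\top$, where $\gamma_l=\sum_{r\in\Theta_l}\pi_r$. This gives~\eqref{eq:entries} and $\sum_l\gamma_l=1$. Since $\Delta_0^k\to0$, the matrix $I-\Delta_0$ is invertible. Let $\bm h\in\mathbb R^R$ equal $\one$ on $\Theta_l$, zero on the other absorbing SCCs, and $(I-\Delta_0)^{-1}B_l\one$ on $\Lambda$. By~\eqref{eq:blocks}, $\Delta\bm h=\bm h$, so $\gamma_l=\bm\pi^\top\bm h=\bm w(M)^\top P(0)\bm h$. This is~\eqref{eq:gamma}, and (ii)--(iv) follow.

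(3) \emph{The rate in Case 1.} Here $P^*\Delta=P^*=MP^*$, so $f(P^*)=P^*$. Any row-stochastic fixed point is a constant solution, and so equals the limit $P^*$. By Lemma~\ref{lem:powers}(i),
\[
\norm{P(0)\Delta^k-P^*}=\norm{(P(0)-P^*)\Delta^k}\le\zeta(\Delta)^k\norm{P(0)-P^*},
\]
and Lemma~\ref{lem:comparison} with $L=P^*$ and $z=\zeta(\Delta)$ gives~\eqref{eq:rate}. A positive column makes $\zeta(\Delta)<1$, and hence $\epsilon(\Delta)<1$.
\end{proof}

\subsubsection{Interpretations and remarks}

\emph{a) Meaning of the proof:}
Trace the product of an individual backward in time. Each step either moves to a neighbor or stays in place and records one self conversion. These are the two terms of~\eqref{eq:key}, and $k$ counts the recorded conversions. The position follows the chain $M$, while $k$ increases with probability at least $1-\amax$ at every step. In the limit, an ancestor is drawn from $\bm w(M)$ and its initial product undergoes infinitely many self conversions, which is~\eqref{eq:limit}. The vector $\bm h$ is the usual vector of absorption probabilities~\cite{KS}.

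\emph{b) Comparison with other arguments:}
In the reducible cases, \cite{MB} extends the contraction estimate of Case~1 by continuity to states whose row sums are only close to their limits. This step would need repair. For instance, if $\Theta_1$ is a single product in Case~2, the map asserted to contract along the trajectory is $X\mapsto MX$. This map fixes every multiple of $\one$, and $P^{\Theta_1}(t)$ is such a multiple whenever the $\alpha_i$ are equal and $P(0)$ has equal rows. Comparing $P(t)$ with the moving matrix $M^tL$ makes the step unnecessary.

One could also argue spectrally, in the manner of~\cite{Ye}. Putting $\Delta$ in Jordan form makes $f$ block triangular, with a block $W+\lambda D$ for each eigenvalue $\lambda$ of $\Delta$. One must then locate the spectra of the blocks, check that the eigenvalue $1$ is semisimple, and identify its projector. The norm inequality~\eqref{eq:rate} would still need a separate estimate for $f$. Lemma~\ref{lem:comparison} yields the limit and this inequality together.

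\emph{c) The weights in Case 4:}
The statement in~\cite{MB} does not list $\bm\alpha$ and $\Delta_0$ among the data on which $\gamma_l$ depends. They must be regarded as fixed, as in~(iv). To see this, let $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and take $\tilde A=J$, $\Theta_1=\{1\}$, $\Theta_2=\{2\}$, $\Lambda=\{3,4\}$ and $[B_1\ B_2]=I/2$. Let individuals $1$ and $2$ start with $H_3$ and $H_2$ respectively. By~\eqref{eq:gamma}, $\gamma_1$ equals $\alpha_2/(\alpha_1+\alpha_2)$ if $\Delta_0=I/2$, and two thirds of this value if $\Delta_0=J/2$.

\emph{d) Aperiodicity:}
This hypothesis cannot simply be deleted. For $\tilde A=\Delta=J$ and $P(0)=I$, the solution is $P(t)=J^t$, which does not converge.

\section{Conclusion}\label{sec:conclusion}
The asymptotic behavior of the social-self NCPM follows from one induction on the identity~\eqref{eq:key} and the convergence of the powers of $M$ and $\Delta$. Under the assumptions of Theorem~\ref{thm:main}, the four cases of Mei and Bullo are instances of the single limit $\one\bm w(M)^\top P(0)\Delta^\infty$, and their rate in Case~1 comes from the same induction. The argument relies on the linearity of $f$, so it does not address their conjecture on the nonlinear self-social model with more than two products.

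\end{document}
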